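# Fast Ratings, Long Cascades: The Price of Optimal Aggregation under Herding

Claude

*Autonomous unpublished manuscript*

## Abstract

When users follow the displayed rating of a product, a platform can reveal the true quality faster by giving more weight to recent ratings. The same weights decide how often each rating, honest or fake, is copied. We ask how these two effects are related in the herding model of Xie et al., and show that the fastest rules put copying cascades at their critical point. Let $\gamma$ be the herding strength, and let $\delta$ be the fraction of extra ratings that a rule needs compared with the fastest rule.

For every sequence of weights, the threshold for infinite cascades lies within $(1-\gamma)\sqrt{\delta/(1+\delta)}$ of $\gamma$. We determine exactly how small the largest cascade among $n$ ratings can be, to leading order in $n$, for each $\delta>0$. For small $\delta$ the answer has order $\delta^{-1}\ln n$. If the platform may also reweight old ratings, the optimum drops to $(K_\gamma+o(1))\,\delta^{-2\gamma/(1+\gamma)}\ln n$ as $\delta\to0$. We compute $K_\gamma$ and attain it with a rule under which the oldest ratings expire.

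## 1 Introduction

Rating platforms show a summary of past ratings, and experiments confirm that such summaries sway later users [1, 2]. Xie, Zhong, Lian, Wang and Chen [3] modeled this feedback. They showed that recency weights $w_i=i^c$ can speed up convergence to the true opinion of the population, and that finitely many fake ratings do not change the limit.

Convergence does not say how many ratings one fake rating changes. A fake can be copied, and so can its copies. Suppose that half of the users follow the display.

**Example 1 (Plain average).** User $n+1$ copies a given earlier rating with probability $1/(2n)$. These probabilities are not summable, so every fake rating is copied infinitely often.

**Example 2 (Recency weights).** Under $w_i=i^c$ with $c>0$, a late rating has about $(c+1)/(2c)$ direct copies on average. The mean squared error after $n$ ratings is asymptotically proportional to $(c+1)^2/(cn)$. The error is smallest at $c=1$, exactly where each rating has one copy on average.

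This coincidence raises three questions. *(1) Must every fast rule be nearly critical? (2) How much speed must be given up to keep all cascades short? (3) Does it help to let old ratings expire?* Our contributions are:

- We prove a sharp inequality between the speed of an arbitrary weight sequence and its distance from criticality (Theorem 1).
- We find the exact trade-off between speed and the largest cascade over all weight sequences (Theorem 2).
- We find the trade-off near optimal speed over all weighted averages, including its constant (Theorem 3). Its exponent depends on the herding strength.

Section 2 gives the model, Section 3 the results and Section 4 a numerical illustration. Section 5 covers related work and Section 6 concludes. All proofs are in the appendix.

## 2 Model

### 2.1 Ratings under Herding

Ratings $R_1,R_2,\dots$ take values in $\{1,\dots,M\}$. The ground-truth collective opinion is a probability vector $\boldsymbol\alpha$ that is not a point mass.

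A *rule* is a deterministic array $q_{n,j}\ge0$, $1\le j\le n$, with $\sum_jq_{n,j}=1$. After $n$ ratings the platform displays $\boldsymbol\beta_n=\sum_jq_{n,j}\mathbf e_{R_j}$, where $\mathbf e_1,\dots,\mathbf e_M$ are the unit vectors. Given the past, $R_{n+1}$ has distribution
$$\gamma\boldsymbol\beta_n+(1-\gamma)\boldsymbol\alpha,\qquad \boldsymbol\beta_0=\boldsymbol\alpha .$$
This is the linear model fitted in [3], and $\gamma\in(0,1)$ is its effective herding strength. We put
$$\epsilon=1-\gamma,\qquad c_*=\gamma/\epsilon .$$

A *fixed-weight rule* has $q_{n,j}=w_j/\sum_{i\le n}w_i$, with $w_1>0$ and $w_i\ge0$. This is the class analyzed in [3]. A *power rule* has $w_i=i^c$ with $c\ge0$. General rules also include the windows and arrival-order weights that [3] uses for rating prediction.

### 2.2 Convergence Speed

Let $v_n=\mathbb E\|\boldsymbol\beta_n-\boldsymbol\alpha\|_2^2/(1-\|\boldsymbol\alpha\|_2^2)$.

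**Definition 1.** The *overhead* of a rule is $\delta(q)=\limsup_n\epsilon^2nv_n-1$.

The overhead is nonnegative and does not depend on $\boldsymbol\alpha$ (Lemma 1). It is zero for the power rule with $c=c_*$. Thus it measures the fraction of extra ratings needed to match the fastest rule. For fixed weights, the speed metric $\phi_n$ of [3] gives the same overhead if $v_n$ is replaced by $2/\phi_n$ (see the remark after Lemma 4).

### 2.3 Cascades and Misbehavior

The ratings can be generated from independent *parents*. Let $\pi_1=0$ and
$$\mathbb P[\pi_{n+1}=j]=\gamma q_{n,j}\quad(1\le j\le n),\qquad \mathbb P[\pi_{n+1}=0]=\epsilon .$$
User $i$ reports a fresh sample from $\boldsymbol\alpha$ if $\pi_i=0$, and copies $R_{\pi_i}$ otherwise.

**Definition 2.** The *cascade* $\mathcal C_j$ consists of $j$ and all its descendants. We write $\mathcal C_j(n)=\mathcal C_j\cap[1,n]$ and $L_n=\max_{j\le n}|\mathcal C_j(n)|$.

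If rating $j$ is replaced by a fake, the ratings in $\mathcal C_j$ take the fake value and all others are unchanged. So $L_n$ is the reach of the single fake that is best placed in hindsight.

The law of $\mathcal C_j$ does not depend on reading herding as literal copying. If no user holds the fake opinion, $\mathcal C_j$ is just the set of ratings that show it.

We write $\mathbb P_g$ for the law of the parents when $\gamma$ is replaced by $g\in(0,1)$. The *cascade threshold* of a rule is
$$\gamma_{\rm cr}=\inf\{g:\ \mathbb P_g[\text{some cascade is infinite}]>0\},\qquad \inf\emptyset=1 .$$

## 3 Theoretical Analysis and Implications

We first locate the threshold of a fixed-weight rule. We then minimize the largest cascade, first over fixed-weight rules and then over all rules. Define
$$d(\delta)=\sqrt{\delta/(1+\delta)},\qquad I(\mu)=\mu-1-\ln\mu .$$

### 3.1 Fast Rules Are Nearly Critical

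**Theorem 1.** *Every fixed-weight rule with overhead $\delta<\infty$ satisfies*
$$|\gamma_{\rm cr}-\gamma|\le(1-\gamma)\,d(\delta).$$
*Equality holds for every power rule with $\lambda:=(c+1)\epsilon>1/2$. Such a rule has $\delta=(\lambda-1)^2/(2\lambda-1)$ and $\gamma_{\rm cr}=c/(c+1)$. For $c=c_*$, every cascade is finite almost surely but has infinite mean size.*

No monotonicity or regularity of the weights is assumed. Any weight sequence with zero overhead has $\gamma_{\rm cr}=\gamma$. Hence, if the weights are tuned for speed and the true herding strength exceeds the design value by any amount, one fake rating can be copied forever.

### 3.2 The Exact Trade-off for Fixed Weights

For $0\le\delta<\infty$ let
$$F(\delta)=1\Big/I\!\left(\frac{\gamma}{\gamma+\epsilon\,d(\delta)}\right),\qquad F(0)=\infty .$$

**Theorem 2.** *Every fixed-weight rule with overhead at most $\delta$ satisfies*
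$$\liminf_{n\to\infty}L_n/\ln n\ge F(\delta)\quad\text{almost surely.}$$
*The power rule with $c+1=1/(\epsilon(1-d(\delta)))$ has overhead $\delta$, and under it $L_n/\ln n\to F(\delta)$ almost surely.*

So the power rules with $c\ge c_*$ trace the Pareto frontier of the whole class. As $\delta\to0$, we have $F(\delta)\sim2c_*^2/\delta$. Near optimal speed, halving the overhead doubles the largest cascade.

### 3.3 The Trade-off for All Rules

Start from the fastest power rule and discard the oldest fraction $h$ of the ratings. This changes the weight profile by order $h^{2c_*+1}$ in squared norm, but it removes about a fraction $h^{c_*}$ of the direct copies of each rating. This suggests that expiry beats every fixed-weight rule. To get the best constant, the cut must also be shaped correctly.

**Definition 3.** For $0<h<1$, the *expiring rule* is $q_{n,j}=\int_{(j-1)/n}^{j/n}\kappa(x)\,dx$. Here $\kappa$ is the probability density on $(h,1]$ proportional to
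$$x^{c_*}-h^{2c_*+1}x^{-c_*-1}\bigl(1-c_*(1+\gamma)\ln(x/h)\bigr).$$

**Theorem 3.** *Let*
$$K_\gamma=\frac{2\,\bigl(2(1+\gamma)^3\bigr)^{2\gamma/(1+\gamma)}}{(1-\gamma)^2(1+\gamma)^4}.$$
*The following hold as $\delta\downarrow0$, with $o(1)$ terms that depend only on $\gamma$ and $\delta$.*

*(a) Every rule with overhead at most $\delta$ satisfies*
$$\liminf_n L_n/\ln n\ge(K_\gamma-o(1))\,\delta^{-2\gamma/(1+\gamma)}\quad\text{almost surely.}$$

*(b) For a suitable $h\sim\bigl(\delta/(2(1+\gamma)^3)\bigr)^{(1-\gamma)/(1+\gamma)}$, the expiring rule has overhead at most $\delta$ and*
$$\limsup_n L_n/\ln n\le(K_\gamma+o(1))\,\delta^{-2\gamma/(1+\gamma)}\quad\text{almost surely.}$$

Since $2\gamma/(1+\gamma)<1$, expiry improves on fixed weights by an unbounded factor as $\delta\to0$. It does not remove the conflict: by (a), every rule with zero overhead has $L_n/\ln n\to\infty$.

## 4 Numerical Illustration

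The table evaluates Theorem 2 at the average herding strengths estimated in [3]. The values of $F$ are limits as $n\to\infty$, not predictions for a few thousand ratings.

| Platform | $\gamma$ | $c_*$ | $(c,F)$ at $\delta=1\%$ | $(c,F)$ at $\delta=10\%$ |
|---|---|---|---|---|
| Amazon | 0.366 | 0.58 | (0.75, 83) | (1.26, 13) |
| TripAdvisor | 0.416 | 0.71 | (0.90, 122) | (1.45, 18) |

The exponents selected for speed in [3] are $0.5$ for Amazon and $0.8$ for TripAdvisor. Their thresholds are $0.333$ and $0.444$. At the estimated strengths, the first permits infinite cascades and the second only just excludes them.

**Lessons learned.** An operator who is unsure of $c_*$ should err upward. The cost in speed is quadratic in the error, while the margin against infinite cascades is linear.

## 5 Related Work

Xie et al. [3] gave sufficient conditions for convergence and a concentration bound, and compared power rules numerically. A fixed-weight rule is a Robbins–Monro scheme. The optimal gain $1/(\epsilon n)$, which corresponds to $c_*$, and the variance formula for power rules are classical [4].

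The closest work on cascades concerns Simon's model with fading memory. For power weights, Bertoin [5] found that the limiting distribution of word frequencies changes from an exponential tail to a power tail at copy probability $c/(c+1)$. Baur and Bertoin [6] identified the exponential rate, which is our function $I$. The threshold and the rate for power rules should be credited to them. Those papers treat one family of weights and have no estimation objective. Our results compare cascades with statistical speed and optimize over all rules.

Representing reinforcement by a random forest follows Kürsten [7]. Fluctuations of reinforced walks were studied by Bertenghi and Laulin [8] for regularly varying weights, and by Wang and Yang [9] for general sampling densities. Angel et al. [10] studied recursive trees with limited memory. The broad idea that optimizing a feedback loop can drive it to criticality appears in the work of Patzelt and Pawelzik [11] on adaptive control.

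Our proofs use exponential tilting, the van den Berg–Kesten–Reimer inequality [12] and the normality of the Hardy averaging operator [13].

## 6 Conclusion

Under herding, a weighted average cannot both converge at the optimal speed and keep its cascades logarithmic. We found the exact trade-off for fixed weights, and its sharp asymptotics near optimal speed for all weighted averages. The results assume a constant herding strength and deterministic nonnegative weights. Signed or data-dependent weights remain open, as does the exact frontier for general rules at a fixed positive overhead.

## Appendix A. Technical Proofs

The letter $C$ denotes positive constants that may change from line to line. For a given seed $j$ and $n\ge j$, put
$$\xi_i=\mathbf 1\{i\in\mathcal C_j\},\qquad x_n=\sum_{i\le n}q_{n,i}\xi_i,\qquad N_n=|\mathcal C_j(n)|-1 .$$
Under $\mathbb P_g$, given the past, $\xi_{n+1}$ is Bernoulli with mean $gx_n$. So $N_n$ has compensator $\Gamma_n=g\sum_{i=j}^{n-1}x_i$.

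Under the true strength $\gamma$, let $G_{n,j}=\mathbb Ex_n$ and $D_{n,j}=G_{n,j}-1/(\epsilon n)$.

### A.1 Three General Lemmas

**Lemma 1.** *For every rule, with $v_0=0$,*
$$G_{n,j}=q_{n,j}+\gamma\sum_{i=j+1}^nq_{n,i}G_{i-1,j},\qquad v_n=\sum_{j=1}^n(1-\gamma^2v_{j-1})G_{n,j}^2,\tag{1}$$
$$\epsilon^2nv_n-1\le\epsilon^2n\sum_{j\le n}D_{n,j}^2.\tag{2}$$
*If $\delta(q)<\infty$, then $v_n\asymp1/n$, $\sum_jq_{n,j}^2=O(1/n)$, and*
$$\limsup_n\ \epsilon^2n\sum_{\sqrt n<j\le n}D_{n,j}^2\le\delta(q).\tag{3}$$

**Proof.** The first identity holds because $\mathbb P[i\in\mathcal C_j]=\gamma G_{i-1,j}$ for $i>j$.

Write $\mathbf e_{R_j}-\boldsymbol\alpha=\gamma(\boldsymbol\beta_{j-1}-\boldsymbol\alpha)+\mathbf E_j$, where the $\mathbf E_j$ are martingale differences. By induction, $\boldsymbol\beta_n-\boldsymbol\alpha=\sum_jG_{n,j}\mathbf E_j$. Each $R_j$ has law $\boldsymbol\alpha$. Hence $v_n\le1$ and $\mathbb E\|\mathbf E_j\|_2^2=(1-\|\boldsymbol\alpha\|_2^2)(1-\gamma^2v_{j-1})$. This proves (1).

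The cascades of the indices with $\pi_j=0$ partition the ratings, and $\mathcal C_j$ is independent of $\pi_j$. Therefore
$$G_{n,1}+\epsilon\sum_{j=2}^nG_{n,j}=1 .$$
Expanding $D_{n,j}^2$ and using $v_n\le\sum_jG_{n,j}^2$ gives (2).

Now let $\delta(q)<\infty$. Then
$$1/n\le\sum_jq_{n,j}^2\le\sum_jG_{n,j}^2\le v_n/(1-\gamma^2)=O(1/n).$$
By Cauchy–Schwarz, $\sum_{j\le\sqrt n}G_{n,j}\to0$, so $\epsilon\sum_{j>\sqrt n}G_{n,j}\to1$. By (1), $\sum_{j>\sqrt n}G_{n,j}^2\le(1+o(1))v_n$. Expanding the square gives (3). ∎

**Lemma 2.** *Suppose that the sums $\gamma\sum_{n\ge j}q_{n,j}$ are finite and tend to $\mu\in(0,1)$ as $j\to\infty$. Then $\limsup L_n/\ln n\le1/I(\mu)$ almost surely.*

**Proof.** Take $\mu'\in(\mu,1)$, and $j_0$ such that the sums are at most $\mu'$ for $j\ge j_0$. Put $u=1/\mu'-1$ and
$$H_n=I(\mu')N_n+u\gamma\sum_{l\in\mathcal C_j(n)}\ \sum_{i\ge n}q_{i,l}.$$
Note that $I(\mu')+u\mu'=\ln(1+u)$. For $n\ge\max(j,j_0)$ this gives
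$$H_{n+1}-H_n\le-u\gamma x_n+\xi_{n+1}\ln(1+u).$$
So $e^{H_n}$ is a supermartingale from that time on, and its starting value is bounded uniformly in $j$. Hence $\mathbb P[L_n>z\ln n]\le Cn^{1-zI(\mu')}$. Apply Borel–Cantelli along the powers of two, use that $L_n$ is nondecreasing, and let $\mu'\downarrow\mu$. ∎

**Lemma 3.** *Let $\delta(q)<\infty$ and $\gamma<g<1$. Suppose that for every $z>0$,*
$$\sum_{j\le n}\mathbb P_g\bigl[|\mathcal C_j(n)|>z\ln n\bigr]=n^{1-o(1)}.\tag{4}$$
*Then $\liminf L_n/\ln n\ge1/I(\gamma/g)$ almost surely under $\mathbb P_\gamma$.*

**Proof.** Let $\mu=\gamma/g$, $k=\lfloor z\ln n\rfloor$ and $0<\eta<1$. For a seed $j$, let $\tau$ be the first time at which $N_\tau=k$.

For $t>0$, the process $\exp(tN_i-(e^t-1)\Gamma_i)$ is a $\mathbb P_g$-supermartingale. Taking $e^t=1/(1-\eta)$ gives
$$\mathbb P_g[\tau\le n,\ \Gamma_\tau\le(1-\eta)k]\le e^{-kI(1-\eta)}.$$
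So (4) remains true if we keep only the seeds $j>\sqrt n$ and the events $\{\tau\le n,\ \Gamma_\tau>(1-\eta)k\}$.

On such an event, Lemma 1 gives $x_i\le Ckn^{-1/4}$ for $i<\tau$. The $k$ steps with $\xi_{i+1}=1$ therefore contribute $o(1)$ to $\Gamma_\tau$. The likelihood ratio of $(\xi_{j+1},\dots,\xi_\tau)$ under $\mathbb P_\gamma$ against $\mathbb P_g$ is
$$\mu^k\prod_{j\le i<\tau:\ \xi_{i+1}=0}\frac{1-\gamma x_i}{1-gx_i}\ \ge\ \mu^ke^{(1-\mu)\Gamma_\tau-o(1)}\ \ge\ e^{-(I(\mu)+\eta)k-o(1)}.$$
Let $Z$ count the seeds for which $\mathcal A_j=\{\pi_j=0,\ |\mathcal C_j(n)|>k\}$ occurs. We have shown that $\mathbb E_\gamma Z\ge n^{1-z(I(\mu)+\eta)-o(1)}$.

Reimer's theorem [12] applies to any finite product of finite probability spaces. It bounds the probability that two events are certified by disjoint sets of coordinates by the product of their probabilities. The event $\mathcal A_j$ is certified by $(\pi_i)_{i\in\mathcal C_j(n)}$, and cascades of distinct roots are disjoint. Thus the $\mathcal A_j$ are pairwise nonpositively correlated, and $\operatorname{Var}Z\le\mathbb EZ$.

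It follows that $\mathbb P[L_n\le k]\le1/\mathbb EZ$. For $z<1/I(\mu)$ and small $\eta$, this is summable along the powers of two. Monotonicity of $L_n$ finishes the proof. ∎

### A.2 Fixed-Weight Rules

Let $a_n=w_n/\sum_{i\le n}w_i$ and $X_{j,n}=\epsilon\sum_{l=j+1}^na_l$. We have $x_{n+1}=(1-a_{n+1})x_n+a_{n+1}\xi_{n+1}$. Hence
$$\mathbb E_gx_n=a_j\Pi_{j,n},\qquad \Pi_{j,n}=\prod_{l=j+1}^n\bigl(1-(1-g)a_l\bigr).\tag{5}$$
If $a_j>0$, then $Y_n=x_n/(a_j\Pi_{j,n})$ is a $\mathbb P_g$-martingale with mean one.

**Lemma 4.** *If a fixed-weight rule has overhead at most $\delta<\infty$, then $\sum_{l>n}a_l^2=O(1/n)$. Moreover, for each $d'\in(d(\delta),1)$ there is $C$ such that, for all $j\le n$,*
$$\frac{\ln(n/j)}{1+d'}-C\le X_{j,n}\le\frac{\ln(n/j)}{1-d'}+C.\tag{6}$$

**Proof.** By (1) and (5),
$$v_l=(1-\epsilon a_l)^2v_{l-1}+a_l^2(1-\gamma^2v_{l-1}).\tag{7}$$
Thus $(1-\gamma^2)a_l^2\le v_l-v_{l-1}+2a_lv_{l-1}$. The last term is at most $\frac12(1-\gamma^2)a_l^2+Cv_{l-1}^2$. Summing over $l>n$ proves the first claim.

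Fix $d_1\in(d(\delta),d')$, so that $1-d_1^2<1/(1+\delta)$. Dividing (7) by $v_l$ gives, for large $l$,
$$(1-\epsilon a_l)^2\frac{v_{l-1}}{v_l}=1-\frac{a_l^2(1-\gamma^2v_{l-1})}{v_l}\le\exp\bigl(-(1-d_1^2)\epsilon^2la_l^2\bigr).$$
Let $j<n$, $s=\ln(n/j)$ and $X=X_{j,n}$. Take logarithms and sum over $j<l\le n$. We have $v_l\asymp1/l$ and $\sum a_l^2<\infty$, and Cauchy–Schwarz gives $\epsilon^2\sum_{l=j+1}^nla_l^2\ge X^2/s$. Therefore
$$s+(1-d_1^2)X^2/s\le2X+C .$$
This says $(X-s)^2\le d_1^2X^2+Cs$. So $|X-s|\le d_1X+\sqrt{Cs}$, and (6) follows. ∎

**Remark.** By (5), the metric of [3] is $\phi_n=2/\sum_jG_{n,j}^2$, so $2/\phi_n\asymp v_n$. When the overhead is finite, (6) gives $G_{n,j}^2=o(1/n)$ for each fixed $j$. Then (1) gives $v_n\sim2/\phi_n$.

**Proof of Theorem 1.** Write $d=d(\delta)$.

If $0<g<\gamma-\epsilon d$, then $1-g>\epsilon(1+d')$ for some $d'\in(d,1)$. By (5) and (6), $\sum_n\mathbb E_gx_n<\infty$. All cascades then have finite mean size.

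If $\gamma+\epsilon d<g<1$, then $1-g<\epsilon(1-d')$ for some $d'\in(d,1)$. By Lemma 4, $\Pi_{j,n}\ge C^{-1}(j/n)^{1-\zeta}$ for some $\zeta\in(0,1)$. Call $j$ *good* if $a_j\ge1/(4j)$. Since $\Pi_{j,l}\ge g\Pi_{j,l-1}$, a good seed satisfies
$$\mathbb E_gY_n^2\le1+\sum_{l>j}\frac{a_l^2}{a_j\Pi_{j,l}}\le1+Cj\sum_{l>j}a_l^2(l/j)^{1-\zeta}\le C .$$
The last step applies the first claim of Lemma 4 on dyadic blocks.

By Minkowski's inequality, $\mathbb E_g\Gamma_n^2\le C(\mathbb E_g\Gamma_n)^2$. Also $\mathbb E_g(N_n-\Gamma_n)^2\le\mathbb E_g\Gamma_n$ and $\mathbb E_g\Gamma_n\ge C^{-1}((n/j)^\zeta-1)$. The Paley–Zygmund inequality gives
$$\mathbb P_g\bigl[N_n\ge C^{-1}(n/j)^\zeta\bigr]\ge C^{-1}\qquad(j\text{ good},\ n\ge Cj).\tag{8}$$
The seed $1$ is good, so $\mathcal C_1$ is infinite with positive probability. This proves the inequality.

For a power rule, $a_l=(c+1)/l+O(l^{-2})$. Hence
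$$G_{n,j}=\frac{c+1}{j}\Bigl(\frac jn\Bigr)^\lambda\bigl(1+O(1/j)\bigr).$$
For $\lambda>1/2$, (1) gives $\epsilon^2nv_n\to\lambda^2/(2\lambda-1)$. This is the stated overhead, and $d=|1-1/\lambda|$. Now $X_{j,n}=\lambda\ln(n/j)+O(1)$, so the two arguments above give $\gamma_{\rm cr}=1-\epsilon/\lambda=c/(c+1)$. Equality follows.

For $c=c_*$ we have $G_{n,j}\asymp1/n$, so cascades have infinite mean size. The nonnegative martingale $Y_n$ converges, and hence so does $x_n/a_n$. Then
$$\xi_{n+1}=\frac{x_{n+1}}{a_{n+1}}-\frac{w_n}{w_{n+1}}\cdot\frac{x_n}{a_n}\to0,$$
so the cascade is finite. ∎

**Proof of Theorem 2.** Fix $g\in(\gamma+\epsilon d(\delta),1)$. For integers $J,K\ge1$, (6) gives $\sum_{J<j\le KJ}a_j\ge\frac12\ln K-C$. Seeds that are not good contribute at most $\frac14\ln K$. For a large fixed $K$, the good seeds therefore contribute at least $1$. By Cauchy–Schwarz and Lemma 4, there are at least $J/C$ of them.

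Take $J=\lfloor n^{1-\eta}\rfloor$ with $\eta>0$ arbitrarily small. Then (8) gives (4). Apply Lemma 3 and let $g\downarrow\gamma+\epsilon d(\delta)$. This proves the lower bound, and the whole theorem if $\delta=0$.

For $\delta>0$, the stated power rule has overhead $\delta$ by Theorem 1, and
$$\gamma\sum_{n\ge j}q_{n,j}\to\frac{\gamma(c+1)}c=\frac{\gamma}{\gamma+\epsilon d(\delta)} .$$
Lemma 2 gives the matching upper bound. ∎

### A.3 General Rules

From now on $c=c_*$. Thus $c+1=1/\epsilon$ and $(2c+1)/(c+1)=1+\gamma$. Put $\theta=\epsilon(1+\gamma)^2$. The first identity in (1) becomes
$$q_{n,j}+c\sum_{i=j+1}^n\frac{q_{n,i}}{i-1}-\frac{c+1}n=D_{n,j}-\gamma\sum_{i=j+1}^nq_{n,i}D_{i-1,j}.\tag{9}$$

**Operators.** On $L^2(0,\infty)$, with norm $\|\cdot\|$, define
$$Uf(x)=\frac1x\int_0^xf,\qquad Vf(x)=c\int_0^1y^cf(xy)\,dy,\qquad S_yf(x)=\frac{f(x/y)}y,\qquad T=1+cU .$$
The operator $U$ is bounded by Hardy's inequality, and $U^*f(x)=\int_x^\infty f(y)\,dy/y$. Also $\|S_y\|=y^{-1/2}$ and $V^*=c\int_0^1y^cS_y\,dy$, so $\|V\|\le c/(c+\frac12)<1$.

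Fubini's theorem gives $T^{-1}=1-V$ and $UU^*=U^*U=U+U^*$. Thus $T$ is normal, and
$$B:=TT^*=1+c(c+1)(U+U^*).$$
All these operators commute with $S_y$.

**Three explicit functions.** Define $p$, $b$ and $\psi_0$ as follows.

| | $0<y\le1$ | $y>1$ |
|---|---|---|
| $p(y)$ | $y^c$ | $y^{-c-1}(1-c(1+\gamma)\ln y)$ |
| $b(y)$ | $1$ | $y^{-c-1}$ |
| $\psi_0(y)$ | $1+\gamma\ln(1/y)$ | $1/y$ |

They satisfy $p(y)\le y^c$ and $0<\psi_0(y)\le1/y$. Direct integration gives $\int_0^\infty p=0$ and
$$Bp=(1+\gamma)^2b,\qquad Bb=\epsilon^{-2}\psi_0,\qquad\|b\|^2=\frac2{1+\gamma},\tag{10}$$
$$c\int_0^\infty p(y)\frac{dy}y=\theta,\qquad c\int_0^1y^c\Bigl(\frac1y-\psi_0(y)\Bigr)dy=\epsilon^2(1+\gamma).\tag{11}$$
The function $p$ is the shape of the cut in the expiring rule. The function $\psi_0$ will certify that no rule does better.

**Proof of Theorem 3(b).** Let $\kappa_0(x)=(c+1)x^c\mathbf 1_{(0,1]}(x)$. On $(0,1]$,
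$$\kappa(x)=\bigl(1+O(h^{c+1})\bigr)\bigl(\kappa_0(x)-(c+1)h^cp(x/h)\bigr),\tag{12}$$
where the first factor is the normalizing constant. By (11),
$$\lim_{j\to\infty}\gamma\sum_{n\ge j}q_{n,j}=\gamma\int_0^1\kappa(x)\frac{dx}x=1-(\theta+o(1))h^c\qquad(h\to0).$$
Since $I(1-x)\sim x^2/2$, Lemma 2 gives
$$\limsup L_n/\ln n\le(2+o(1))\theta^{-2}h^{-2c}.\tag{13}$$

To bound the overhead, let $\Delta_n(x)=nD_{n,\lceil nx\rceil}$ on $(0,1]$, and zero elsewhere. Then $\|\Delta_n\|^2=n\sum_jD_{n,j}^2$. Since $T^*\kappa_0=(c+1)\mathbf 1_{(0,1]}$, equation (9) reads
$$\Delta_n=T^*(\kappa-\kappa_0)+\gamma\sum_{i>hn}q_{n,i}S_{(i-1)/n}\Delta_{i-1}+o(1)\quad\text{in }L^2,\text{ as }n\to\infty .$$
Let $\mathsf K=\gamma\int_0^1\kappa(y)S_y\,dy$. By (12), $\|\mathsf K-V^*\|\to0$ as $h\to0$. For small $h$ we also have $\sigma:=\gamma\int_0^1\kappa(y)y^{-1/2}dy<1$.

Put $\Delta=(1-\mathsf K)^{-1}T^*(\kappa-\kappa_0)$. Continuity of $y\mapsto S_y\Delta$ gives
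$$\|\Delta_n-\Delta\|\le o(1)+(\sigma+o(1))\max_{hn-1\le i<n}\|\Delta_i-\Delta\| .$$
So this sequence is bounded, and its upper limit is zero. By (2), the overhead is at most $\epsilon^2\|\Delta\|^2$.

As $h\to0$, $(1-\mathsf K)^{-1}\to T^*$ in norm. By (12), $\kappa-\kappa_0$ differs from $-(c+1)h^{c+1}S_hp$ by $o(h^{c+1/2})$ in $L^2$. Normality gives $\|(T^*)^2p\|=\|Bp\|$. By (10),
$$\epsilon^2\|\Delta\|^2=(1+o(1))\,h^{2c+1}\|Bp\|^2=\bigl(2(1+\gamma)^3+o(1)\bigr)h^{2c+1}.$$
Choose $h$ as in the theorem so that this is at most $\delta$. Since $2c/(2c+1)=2\gamma/(1+\gamma)$, (13) is the claimed bound. ∎

**Proof of Theorem 3(a).** Define $h$ by $\delta=2(1+\gamma)^3h^{2c+1}$. Fix $\eta\in(0,1)$ and an integer $r\ge2$.

In Steps 1–3 we first let $n$, or a real argument $t$, tend to infinity, and then let $h\to0$. Inequalities hold for small $h$ and large arguments, and $C$ depends only on $\gamma$. We write $u\approx u'$ if $\limsup_{t\to\infty}|u(t)-u'(t)|=o(h^c)$, uniformly over rules with overhead at most $\delta$. Functions of an integer are extended by $u(t)=u(\lfloor t\rfloor)$, with $u(0)=0$.

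*Step 1: testing (9).* Let $\psi_\eta=\psi_0\mathbf 1_{[\eta,\infty)}$, $\psi=S_h\psi_\eta$ and $f=T^{-1}\psi$. Both $\psi$ and $f$ are bounded and piecewise continuous, and they vanish on $(0,\eta h)$. We have $\psi(x)\le1/x$, with equality for $x\ge h$. For $h\le\eta$ we also have $\psi(x)\ge x^{-1/2}$ on $[\eta h,1]$. Define
$$P_{n,j}=\gamma q_{n,j}\psi(j/n),\qquad m(n)=\sum_jP_{n,j},\qquad\Phi(s,t)=\gamma\sum_{j\le s}D_{\lfloor s\rfloor,j}f(j/t).$$
The function $\Phi$ is bounded and vanishes for $s<\eta ht$. By (3), Cauchy–Schwarz and $\|f\|\le Ch^{-1/2}$,
$$|\Phi(s,t)|\le Ch^c\sqrt{t/s}\qquad(s\le t).\tag{14}$$

Multiply (9) by $\gamma f(j/n)$ and sum over $j$. Replace the Riemann sums of $f$ by integrals, and use $Tf=\psi$ and $cUf=V\psi$. Up to a term that vanishes as $n\to\infty$,
$$m(n)=V\psi(1)+\Phi(n,n)-\gamma\sum_iq_{n,i}\Phi(i-1,n).\tag{15}$$
Here $V\psi(1)=1-\chi_\eta h^c$, where
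$$\chi_\eta=c\int_0^1y^c\bigl(1/y-\psi_\eta(y)\bigr)dy\in[0,1].$$
By (14), $|\Phi(i-1,n)|\le Ch^c\psi(i/n)$. The last term of (15) is therefore at most $Ch^cm(n)$ in absolute value. Hence
$$|m(n)-1|\le Ch^c.\tag{16}$$

*Step 2: the rows of $P$ are close to a power law.* Let $P^0_{n,j}=(j/n)^c-((j-1)/n)^c$. We claim that
$$\limsup_n\sum_j|P_{n,j}-P^0_{n,j}|\to0\quad\text{as }h\to0,\tag{17}$$
uniformly over the rules.

Fix $y\in(0,1)$ and consider $j>yn$. On this range, the right side of (9) has $\ell^1$ norm at most $C\sqrt\delta$, by (3). Substituting $q^0_{n,j}=(c+1)j^c/n^{c+1}$ for $q_{n,j}$ makes the left side $o(1/n)$, uniformly on the same range.

So $e_j=|q_{n,j}-q^0_{n,j}|$ satisfies $e_j\le e'_j+\frac c{yn}\sum_{i>j}e_i$, with $e'_j\ge0$ and $\sum e'_j\le C\sqrt\delta$. The discrete Gronwall inequality gives
$$\sum_{j>yn}e_j\le Ce^{c/y}\sqrt\delta .$$
For $h<y$ we have $\psi(j/n)=n/j$ on this range, so its contribution to (17) tends to zero. The remaining indices have mass $y^c+o(1)$ under $P^0$, and by (16) also under $P$. Letting $y\downarrow0$ proves (17).

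Write the last term of (15) as $\sum_iP_{n,i}\Phi(i-1,n)/\psi(i/n)$, with $0/0=0$. The ratio is bounded by $Ch^c$, so by (17) we may replace $P$ by $P^0$. The range $i/n<h$ then contributes $O(h^{2c})$, as does the range $x<h$ in the integral below. Elsewhere $1/\psi(x)=x$. Therefore
$$m(t)-1\approx-\chi_\eta h^c+\Phi(t,t)-c\int_0^1x^c\,\Phi(xt,t)\,dx.\tag{18}$$
Passing from $n$ to a real $t\in[n,n+1)$ changes each term by a vanishing amount. Indeed, $\sum_{j\le n}(f(j/t)-f(j/n))^2=o(n)$, and the images of $x^c\,dx$ under $x\mapsto xt$ and $x\mapsto xn$ differ by $o(1)$ in total variation.

*Step 3: averaging over $r$ generations.* Define
$$\mathsf Pu(n)=\sum_jP_{n,j}u(j-1),\qquad\mathsf P_0u(t)=c\int_0^1x^{c-1}u(xt)\,dx .$$
For a function $u$ of an integer, $\mathsf P_0u(n)=\sum_jP^0_{n,j}u(j-1)$. For large arguments, $\mathsf P^r1-1=\sum_{l=0}^{r-1}\mathsf P^l(m-1)$. By (16), (17) and telescoping, $\mathsf P^l(m-1)\approx\mathsf P_0^l(m-1)$ for $l<r$.

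On a logarithmic scale, $\mathsf P_0$ takes an exponential step of rate $c$. Summing gamma densities gives
$$\sum_{l=1}^{r-1}\mathsf P_0^lu(n)=\int_0^\infty\rho(z)\,u(ne^{-z})\,dz,\qquad\rho(z)=c\,\mathbb P[\mathrm{Poisson}(cz)\le r-2].$$
The function $\rho$ has integral $r-1$. Extended by zero to $z<0$, it has total variation $2c$.

Insert (18). In the resulting double integral, replace $\Phi(xt,t)$ by $\Phi(t,t/x)$, where $t=ne^{-z}$. This translates $\rho$ by $\ln(1/x)$. By (14), the cost is at most
$$Ch^c\int_0^1x^{c-1/2}\ln(1/x)\,dx\le Ch^c,$$
with a constant independent of $r$ and $\eta$. After the replacement, only one row of $D$ appears:
$$\Phi(t,t)-c\int_0^1x^c\Phi(t,t/x)\,dx=\gamma\sum_{j\le t}D_{\lfloor t\rfloor,j}\,(T^{-2}\psi)(j/t).$$
By (3), the upper limit of its absolute value is at most $c\sqrt{\delta/h}\,\|T^{-2}\psi_\eta\|$. Bounding the term $l=0$ by (16), we obtain
$$\liminf_n\mathsf P^r1(n)\ge1-\bigl((r-1)\theta_\eta+C+o(1)\bigr)h^c,$$
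where $\theta_\eta=\chi_\eta+c\sqrt{2(1+\gamma)^3}\,\|T^{-2}\psi_\eta\|$.

Normality and (10) give $\|T^{-2}\psi_0\|=\|B^{-1}\psi_0\|=\epsilon^2\|b\|$. With (11), this yields
$$\lim_{\eta\downarrow0}\theta_\eta=\epsilon^2(1+\gamma)+2\gamma\epsilon(1+\gamma)=\theta .$$
Given $\theta'>\theta$, choose $\eta$ small and then $r$ large. For all sufficiently small $h$, the number $g=\gamma/(1-\theta'h^c)$ lies in $(\gamma,1)$ and
$$\liminf_n\mathsf P^r1(n)>(\gamma/g)^r.\tag{19}$$

*Step 4: many large cascades at strength $g$.* Now fix $h$ and the rule. Constants may depend on all fixed parameters.

Retain the entry $q_{n,j}$ if $j\ge\eta hn$ and $q_{n,j}\le K/n$, and set it to zero otherwise. Call the result $\bar q$, and let $A_{i,j}=g\bar q_{i-1,j}$. By Lemma 1, this truncation removes $O(1/K)$ from each row sum of $P$. So (19) still holds after truncation if $K$ is a large constant. Since $\psi(x)\le1/x$, there is $\nu>1$ such that
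$$\sum_j(A^r)_{i,j}/j\ge\nu/i\quad\text{for all large }i.\tag{20}$$
The column sums of $A$ are at most $C_1=K/(\eta h)$, and we may assume $C_1\ge1$.

Let $s=\lceil(\ln\ln n)^2\rceil$. Let $Z_j$ count the $i\in(n/2,n]$ whose $rs$-th ancestor is $j$ along retained links. All indices on such paths lie in $[n_1,n]$, where $n_1=(\eta h/2)^{rs}n/2=n^{1-o(1)}$. Iterating (20) and summing over $i$ gives
$$\sum_{n_1\le j\le n}\mathbb E_gZ_j/j\ge\nu^s/2 .$$
Two descending paths from $j$ in a forest share an initial segment and are disjoint afterwards. By independence of the parents,
$$\mathbb E_gZ_j^2\le(rs+1)C_1^{2rs}=n^{o(1)}.$$

Put $k=z\ln n$. We have $\mathbb E_gZ_j\le k+(\mathbb E_gZ_j^2\;\mathbb P_g[Z_j>k])^{1/2}$ and $k\sum_{n_1\le j\le n}1/j=O(ks)=o(\nu^s)$. Hence
$$\sum_{n_1\le j\le n}\frac{\mathbb P_g[Z_j>k]^{1/2}}j\ge n^{-o(1)}.$$
Since $\sum_{j\ge n_1}j^{-2}=n^{-1+o(1)}$, Cauchy–Schwarz gives (4).

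Lemma 3 now yields $\liminf L_n/\ln n\ge1/I(1-\theta'h^c)$ almost surely. As $h\to0$, the right side is asymptotic to $2\theta'^{-2}h^{-2c}$. Since $\theta'>\theta$ was arbitrary and $2\theta^{-2}h^{-2c}=K_\gamma\delta^{-2\gamma/(1+\gamma)}$, the proof is complete. ∎
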